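# THE ORDER OF CONVERGENCE OBTAINABLE BY EVALUATING ONE EQUATION AT A TIME

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Consider a system of $N\ge2$ real equations in $N$ unknowns,

$$f_i(x_1,\dots,x_N)=0,\qquad i=1,\dots,N, \tag{1.1}$$

with Lipschitz continuous second derivatives and a root $r$ at which the Jacobian matrix is nonsingular. In one sweep, Newton's method evaluates every $f_i$ and $\nabla f_i$ at a common point. Brown's method [3], in its analytic form, makes the same $N$ evaluations one after another, each at a point which depends on the latest results. Both methods have order two. We ask whether this freedom to move between equations can raise the order, and by how much.

We allow all deterministic methods with memory, and count only evaluations. With a common point, the order per sweep is less than $2+2^{-N}$. With Brown's pattern of evaluations the best order is strictly larger for every $N\ge2$. It is $1+\sqrt2$ for $N=2$, and for large $N$ it is

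$$2+\frac{\ln 4}{N}+O(N^{-2}).$$

In fact we determine it up to an exponentially small error. We describe a method which attains this order, and then construct systems on which no method does better.

**2. Notation.** Subscripts of equations are read modulo $N$, and $|\cdot|$ is the Euclidean norm. The first degree Taylor polynomial of $\varphi$ at $x$ is written $J_x\varphi$. We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ when also $B\lesssim A$. The constants never depend on the time $t$.

Let $\mathcal F(M)$ consist of the systems with a root $r$ such that $\|f'(r)^{-1}\|\le M$ and such that, on $|x-r|\le 1/M$, the derivatives $f'$, $f''$ and the Lipschitz constant of $f''$ are bounded by $M$.

A *method* receives a starting point $x^0$. At each time $t=0,1,\dots$ it chooses an approximation $z_t$, an index $i$ and a point $y_t$, as arbitrary functions of everything it has seen. It then learns $f_i(y_t)$ and $\nabla f_i(y_t)$. The method has *order at least $\rho$* if for each $M$ there is a $\delta>0$ such that

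$$\liminf_{t\to\infty}\Bigl(\ln^+\frac1{|z_t-r|}\Bigr)^{N/t}\ge\rho$$

whenever $f\in\mathcal F(M)$ and $|x^0-r|\le\delta$. Thus order is measured per sweep of $N$ evaluations.

A method is *cyclic* if it evaluates equation $t+1$ at time $t$. It is a *common point* method if, in addition, $y_t$ is constant during each sweep. The suprema of the orders of common point, cyclic and arbitrary methods are denoted by $\rho_{\rm com}\le\rho_{\rm cyc}\le\rho_{\rm free}$.

**3. Newton's Method and Brown's Method.** Newton's method is a common point method and Brown's is cyclic. Neither has order above two, as the system $f_i=x_i+x_i^2$ shows.

Brown's method has been generalized to the nonlinear ABS methods surveyed in [7]. Under convexity hypotheses its iterates are known to be at least as good as Newton's [8]. Brent [1] obtained higher orders for related methods by making additional evaluations.

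For a single equation, Brent, Winograd and Wolfe [2] found the best order with memory. Woźniakowski [13] studied memory in several variables, where its value depends on the position of the old points. The recent bounds of Colbrook [5] and Castro Marín [4] concern methods without memory. We know of no earlier determination of the order obtainable from Brown's pattern of evaluations.

Let $\nu_N$ be the positive root of $\nu^{N+1}=2\nu^N+1$, and put

$$F(\rho)=\rho+\frac2\rho-2-\rho^{1/N}. \tag{3.1}$$

Since $F(2)<0$ and $F'>1/7$ on $[2,\infty)$, the function $F$ has exactly one zero $\rho_N^*>2$. Expansion about $2$ gives $\rho_N^*=2+(\ln4)/N+O(N^{-2})$.

THEOREM 3.1. *For deterministic methods on the classes $\mathcal F(M)$, with $N\ge2$:*

1. $\rho_{\rm com}\le\nu_N<2+2^{-N}$;
2. $\nu_N<\rho_{\rm cyc}\le1+\sqrt2$, *and* $\rho_{\rm cyc}=1+\sqrt2$ *for* $N=2$;
3. $\rho_{\rm cyc}=\rho_N^*+O(2^{-N/2})$ *as* $N\to\infty$;
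4. $\rho_{\rm free}\le2+(8\ln2)/N+O(N^{-2})$ *as* $N\to\infty$.

The lower bounds are proved in Section 5 and the upper bounds in Section 7.

**4. Description of the Method.** We keep a quadratic model $q_i$ of each equation and renew the models in turn. The oldest model is the least accurate. Hence, when equation $i$ comes up, the error points nearly along the $i$th column of $f'(r)^{-1}$. This direction is the same in every sweep, so the old gradients of $f_i$ have measured its curvature in nearly the direction required. To make the alignment certain, we aim at prescribed small residuals instead of zero.

Choose $\rho>2$ and an integer $m$ with $1\le m\le N-1$, and put $\tau=\rho^{1/N}$. Make a preliminary sweep at $x^0$, and set $q_i=J_{x^0}f_i$, $y_{-1}=x^0$ and $\eta=|f(x^0)|$. If $\eta=0$, keep $x^0$ as the answer. Otherwise define, for all integers $t$,

$$h_t=\eta^{\,\tau^{\,t-(m+1)N}},\qquad\text{so that}\quad h_{t+1}=h_t^{\tau},\quad h_{t+N}=h_t^{\rho}.$$

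For $t=0,1,\dots$, with $i=t+1$, carry out the following steps.

*Step 1.* Starting from $y_{t-1}$, apply two Newton iterations to the model system

$$q_{i+j}(y)=h_{t+j},\qquad j=0,\dots,N-1. \tag{4.1}$$

Call the result $y_t$, and take $z_t=y_t$. This requires no evaluation of $f$.

*Step 2.* Evaluate $f_i(y_t)$ and $\nabla f_i(y_t)$.

*Step 3.* If $t<mN$, leave the models unchanged. Otherwise put

$$u_k=y_{t-kN}-y_t,\qquad v_k=\nabla f_i(y_{t-kN})-\nabla f_i(y_t),\qquad k=1,\dots,m.$$

Find the symmetric matrix $H$ which minimizes

$$\|H\|_F^2+\sum_{k=1}^m\frac{|Hu_k-v_k|^2}{|u_k|^4}, \tag{4.2}$$

where $\|\cdot\|_F$ is the Frobenius norm. Replace $q_i$ by $J_{y_t}f_i+\tfrac12(x-y_t)^TH(x-y_t)$.

REMARK. Renewing one model at a time is the scheme of incremental methods such as [14]. Second order terms are fitted to old data in the tensor methods of [11], and (4.2) is a penalized relative of Powell's symmetric secant update [10].

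**5. Order of Convergence of the Method.** Define

$$\omega_l=\sum_{k=0}^l\rho^{-k}\tau^k-\sum_{k=1}^l\rho^{-k}\tau^{k-1}=1+(\tau-1)\sum_{k=1}^l\rho^{-k}\tau^{k-1}.$$

THEOREM 5.1. *Suppose that $\rho>2$ and*

$$\tau^m<\rho/(\rho-1), \tag{5.1}$$

$$\rho<2\omega_m, \tag{5.2}$$

$$\rho<2\omega_{k-1}+\rho^{-k}(2-\tau^{k-1}),\qquad k=1,\dots,m. \tag{5.3}$$

*If $f\in\mathcal F(M)$ and $0<|x^0-r|\le\delta(M,N,\rho,m)$, then the method is well defined and $|y_t-r|\asymp h_t$. In particular $|y_{t+N}-r|\asymp|y_t-r|^\rho$, and the order is $\rho$.*

*Proof.* Constants may depend on $M,N,\rho,m$. The symbol $o(\cdot)$ refers to $\eta\to0$, uniformly in $t$. We show by induction that at time $t$, for $0\le j<N$,

$$|q_{i+j}(r)|\le\tfrac14h_{t+j},\qquad|\nabla q_{i+j}(r)-\nabla f_{i+j}(r)|\le C_0h_{t+j-N},\qquad\|q_{i+j}''\|\le C_0. \tag{5.4}$$

For $t\le mN$ the models are the initial ones. Their errors in value and gradient are $O(\eta^2)$ and $O(\eta)$, while $h_{t+j}\ge\eta$. So (5.4) holds for these $t$.

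Assume (5.4) up to time $t$. By Kantorovich's theorem [9], the system (4.1) has a solution within $O(h_t)$ of $r$. Since $|y_{t-1}-r|\lesssim h_{t-1}$ and $\tau<2$, Step 1 finds this solution with error $O(h_{t-1}^4)=O(h_t^2)$.

Give each vector $s$ the coordinates $s^j=\nabla f_{i+j}(r)\cdot s$, for $0\le j<N$. For $s=y_t-r$ we obtain

$$s^j=h_{t+j}-q_{i+j}(r)+O(h_th_{t+j-N}).$$

By (5.1), the last term is $o(h_{t+j})$ for $j\le m$, and $o(h_{t+m})$ for $j>m$. Hence

$$\tfrac12h_{t+j}\le s^j\le2h_{t+j}\quad(j\le m),\qquad|s^j|\le2h_{t+m}\quad(j>m). \tag{5.5}$$

Thus $|y_t-r|\asymp h_t$, with constants independent of $C_0$.

Now let $t\ge mN$. Only the renewed model $q_i$ has to be checked. Write $h=h_t$ and $s_k=y_{t-kN}-r$. Then $|u_k|\asymp|s_k|\asymp h^{\rho^{-k}}$ for $k\ge1$.

The matrix $f_i''(y_t)$ gives (4.2) a bounded value. Therefore $E=H-f_i''(y_t)$ satisfies $\|E\|\lesssim1$ and $|Eu_k|\lesssim|u_k|^2$. This yields the last two bounds of (5.4) for the new model, with a fixed $C_0$. Since $\rho>2$, it also yields

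$$|Es_k|\lesssim h^{2\rho^{-k}}\quad(1\le k\le m),\qquad q_i(r)=\tfrac12s_0^TEs_0+O(h^3). \tag{5.6}$$

For $0\le l\le m$, choose $w_l=s_0-\sum_{k=1}^lc_{lk}s_k$ so that its coordinates $0,\dots,l-1$ vanish. We estimate $w_l$ and $c_{lk}$ by Cramer's rule.

By (5.5), $s_k^j\asymp h^{\rho^{-k}\tau^j}$ for $j\le m$, and $|s_k^j|\lesssim h^{\rho^{-k}\tau^l}$ for $j\ge l$. In a determinant whose entries have the exponents $\rho^{-k}\tau^j$, the rearrangement inequality shows that the diagonal term has strictly the smallest exponent. So the determinant with rows $k=1,\dots,l$ and columns $j=0,\dots,l-1$ is nonzero and has the exact exponent $\sum_{k=1}^l\rho^{-k}\tau^{k-1}$. The numerator for a coordinate of $w_l$ has rows $0,\dots,l$, and the numerator for $c_{lk}$ has these rows with $k$ omitted. Bounding both by their diagonal terms gives

$$|w_l|\lesssim h^{\omega_l},\qquad|c_{lk}|\lesssim h^{\omega_{k-1}-\rho^{-k}\tau^{k-1}}.$$

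Since $E$ is symmetric,

$$s_0^TEs_0=w_m^TEw_m+\sum_{l=1}^m(w_{l-1}+w_l)^TE(w_{l-1}-w_l).$$

Here $w_{l-1}-w_l$ is a combination of $s_1,\dots,s_l$, and $\omega_l$ increases with $l$. So (5.6) gives

$$|q_i(r)|\lesssim h^{2\omega_m}+\sum_{k=1}^mh^{2\omega_{k-1}+\rho^{-k}(2-\tau^{k-1})}+h^3.$$

By (5.2) and (5.3), whose first case implies $\rho<3$, this is $o(h^\rho)=o(h_{t+N})$. The induction is complete. Q.E.D.

COROLLARY 5.2. *The lower bounds for $\rho_{\rm cyc}$ in Theorem 3.1 hold.*

*Proof.* If $m\le N/2$ and $\rho\le1+\sqrt2$, then $\tau^m\le\sqrt\rho<\rho/(\rho-1)$, which is (5.1). For $m=1$ the remaining conditions read

$$\rho<2+\min\{1,\,2(\tau-1)\}/\rho.$$

When $N=2$, this holds for all $\rho$ slightly below $1+\sqrt2$. For every $N\ge2$ it holds at $\rho=\nu_N=2+\nu_N^{-N}$, because $2(\tau-1)>(\ln4)/N>2^{1-N}$. It therefore holds slightly above $\nu_N$.

For large $N$, take $m=\lfloor N/2\rfloor$ and $2<\rho<\rho_N^*$. Then $\omega_m-\omega_{k-1}=O(\rho^{-k}/N)$ and $2-\tau^{k-1}>0.4$, so (5.2) implies (5.3). Moreover $\omega_\infty=(\rho-1)/(\rho-\tau)$, so that

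$$2\omega_\infty-\rho=-\frac{\rho F(\rho)}{\rho-\tau}\ge\frac{\rho_N^*-\rho}7,\qquad\omega_\infty-\omega_m=O(2^{-N/2}).$$

Thus (5.2) holds for $\rho=\rho_N^*-C2^{-N/2}$, with an absolute constant $C$. Q.E.D.

**6. Construction of a Difficult System.** Fix a method and let $x^0=0$. As in [2], we alter the system in ways which the evaluations already made cannot detect. In this section constants depend only on $N$.

For a real function $g$ on $\mathbb R^N$, let $\|g\|$ be the least common bound for $|g|$, $|\nabla g|$, $\|g''\|$ and the Lipschitz constant of $g''$. Let $Y_j(t)$ be the set of points at which equation $j$ was evaluated before time $t$. Put

$$K_j(t)=\{g:\ \|g\|\le1,\ \ g=0\text{ and }\nabla g=0\text{ on }Y_j(t)\},\qquad K(t)=\prod_jK_j(t).$$

A *test* is a function $\Phi(f)=\sup_\alpha|\Lambda_\alpha(f)|$, bounded under bounded perturbations of $f$, where the $\Lambda_\alpha$ are multilinear forms in a fixed subset of the components of $f$. We write $\Phi(f;p,g)$ for its value when $f_p$ is replaced by $g$.

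LEMMA 6.1. *Suppose that at each time a number of tests, bounded in terms of $N$, is selected on the basis of the earlier results. There is a $\theta\in(0,1)$ with the following property. For each $0<\varepsilon\le1/(2N)$ there is a system $f_j=x_j+g_j$ with $\|g_j\|\le\varepsilon$ such that, with $\kappa_t=\varepsilon\theta^t$,*

$$\kappa_t\,\Phi(f;p,g)\lesssim\Phi(f). \tag{6.1}$$

*Here $\Phi$ is any test selected at time $t$ in the run on $f$, $p$ is any component on which it depends, and $g\in K_p(t)$. The same holds if several equations are evaluated at each time.*

*Proof.* Let $f^0$ be the identity map. Given $f^t$ and the results before time $t$, let $M_\Phi$ be the supremum of $\Phi$ on $f^t+2\kappa_tK(t)$. Discard tests with $M_\Phi=0$. For each other test choose one of its forms $\Lambda_\Phi$, and $g^\Phi\in2\kappa_tK(t)$, with $|\Lambda_\Phi(f^t+g^\Phi)|\ge M_\Phi/2$.

The functions $a\mapsto\Lambda_\Phi(f^t+\sum_\Psi a_\Psi g^\Psi)/M_\Phi$ are polynomials of degree at most $N$. Their maximum moduli on $\sum|a_\Psi|\le1$ lie in $[\frac12,1]$. Such polynomials form a compact set, and no product of them is identically zero. Hence at some point with $\sum|a_\Psi|\le\frac14$ they all have modulus at least $2c$, where $c>0$ depends only on $N$. This point defines $f^{t+1}\in f^t+\frac12\kappa_tK(t)$. Use $f^{t+1}$ to answer the evaluation at time $t$.

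Take $\theta=\min(\frac12,c/N^2)$. The sets $K(t)$ are closed, convex and decreasing. So $f^t$ converges to a system $f$ which lies in $f^t+\kappa_tK(t)$ for every $t$, and $f$ gives all the same answers.

Write $f=f^{t+1}+\theta\kappa_t\tilde g$ with $\tilde g\in K(t)$. The polynomial $b\mapsto\Lambda_\Phi(f^{t+1}+b\kappa_t\tilde g)$ is bounded by $M_\Phi$ on $[-1,1]$. By Markov's inequality its derivative is at most $N^2M_\Phi$ there, so $\Phi(f)\ge cM_\Phi$. Finally, adding $\kappa_tg$ to $f_p$ leaves us in $f^t+2\kappa_tK(t)$. The triangle inequality then gives $\kappa_t\Phi(f;p,g)\le2M_\Phi$. Q.E.D.

The system $f$ has a unique root $r$, with $|r|\le\varepsilon\sqrt N$, and $\|f'-I\|\le\frac12$ everywhere. It belongs to a class $\mathcal F(M)$ independent of $\varepsilon$. For small $\varepsilon$, therefore, the method must achieve its order on $f$.

Put $\sigma_j(t)=\sup\{|g(r)|:g\in K_j(t)\}$. We always select the tests $|f_j(z_t)|$ and $|f_j(y_t)|$. For $z=z_t$ or $y_t$ and $g\in K_j(t)$, they give $\kappa_t|g(z)|\lesssim|f_j(z)|\lesssim|z-r|$. Since $|g(r)|\le|g(z)|+|z-r|$,

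$$\min(|z_t-r|,\,|y_t-r|)\gtrsim\kappa_t\max_j\sigma_j(t). \tag{6.2}$$

In particular, by induction, no $y_t$ equals $r$.

To bound $\sigma_j(t)$ from below we use squares of functions with simple zeros. For a finite set $Y$, let $Z(Y)$ consist of the functions $\varphi$ vanishing on $Y$ for which $|\varphi|$, $|\nabla\varphi|$ and the Lipschitz constant of $\nabla\varphi$ are at most $1$. Sets of Taylor polynomials of such functions are a standard tool in extension theory [6]. Put

$$R(x,Y)=\min(1,\operatorname{dist}(x,Y)),\qquad D(Y)=\sup_{\varphi\in Z(Y)}|\varphi(r)|\le R(r,Y).$$

LEMMA 6.2. *For $\varphi\in Z(Y)$ there is a $g$ with $\|g\|\lesssim1$ which vanishes with its gradient on $Y$ and satisfies $g(r)=\varphi(r)^2$ and $|\nabla g(r)|\le2|\varphi(r)|$. Consequently $\sigma_j(t)\gtrsim D(Y_j(t))^2$.*

*Proof.* We use Whitney's extension theorem [12, Ch. VI] in the following form. Let quadratic polynomials $Q_x$ be given on a closed set, with $|\partial^\alpha Q_x(x)|\lesssim1$ and $|\partial^\alpha(Q_x-Q_{x'})(x)|\lesssim|x-x'|^{3-|\alpha|}$ for $|\alpha|\le2$. Then they are the Taylor polynomials of a function $g$ with $\|g\|\lesssim1$.

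Take $Q_x=(J_x\varphi)^2$ on $Y\cup\{r\}$. For $d=|x-x'|>0$, factor $Q_x-Q_{x'}$ as a difference of squares. The factor $J_x\varphi-J_{x'}\varphi$ has value $O(d^2)$ at $x$ and gradient $O(d)$. The factor $J_x\varphi+J_{x'}\varphi$ has gradient $O(1)$, and it has value $O(d)$ because $\varphi$ vanishes at one of the two points. The hypotheses follow. Q.E.D.

The determinant of $N+1$ affine functions will mean the determinant of their coefficients.

DEFINITION 6.1. For $S\subset\{1,\dots,N\}$,

$$V(x,Y,S)=\sup_{\varphi_0,\dots,\varphi_{|S|}\in Z(Y)}\bigl|\det\bigl(J_x\varphi_0,\dots,J_x\varphi_{|S|},\,(J_xf_l)_{l\notin S}\bigr)\bigr|.$$

As a function of $f$, this is a test. When equation $i$ is evaluated at time $t$, we select the tests $V(y_t,Y_i(t)\cup\{y_t\},S)$ for all $S$.

LEMMA 6.3.

1. *If $0<R\lesssim R(x,Y)$, and $P$ is affine with $|P(x)|\lesssim R^2$ and $|\nabla P|\lesssim R$, then $P=J_x\varphi$ for some $\varphi\in C\,Z(Y)$.*
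2. *If $S\subset T$, then $V(x,Y,T)\lesssim V(x,Y,S)$.*
3. *If $|x-x'|\le R(x',Y)$, then $V(x,Y,S)\lesssim V(x',Y,S)$.*
4. *$V(r,Y,\emptyset)\asymp D(Y)$, and $V(r,Y,S)\gtrsim D(Y)^{|S|+1}$.*

*Proof.* For (1), multiply $P$ by a smooth cutoff on the ball of radius $R(x,Y)$ about $x$.

For (2), expand the $J_x\varphi_a$ in the basis $1,J_xf_1,\dots,J_xf_N$, numbered $0,\dots,N$. The determinant in Definition 6.1 is $\pm\det f'(x)$ times the minor with columns $\{0\}\cup S$. The entries in columns $1,\dots,N$ are bounded, so Laplace expansion along the columns in $T\setminus S$ gives the claim.

For (3), let $\psi$ be any $\varphi_a$ or $f_l$. By Taylor's theorem and (1), $J_x\psi-J_{x'}\psi=J_{x'}\varphi$ for some $\varphi\in C\,Z(Y)$. Expand the determinant multilinearly. Each term is $\lesssim V(x',Y,T)$ for some $T\supset S$, and (2) applies.

For (4), note that $\det(J_r\varphi,J_rf_1,\dots,J_rf_N)=\varphi(r)\det f'(r)$. By (1), a fixed multiple of $D(Y)J_rf_j$ is available as some $J_r\varphi_a$, for each $j\in S$. Q.E.D.

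The next lemma limits what one evaluation can achieve, wherever it is made.

LEMMA 6.4. *Let equation $i$ be evaluated at $y$ at time $t$. Put $Y=Y_i(t)$, $Y'=Y\cup\{y\}$ and $D=D(Y)$. For $p\notin S$, put $T=S\cup\{p\}$ and*

$$\mu=\max\bigl\{D(Y'),\ \min\{D,\,D(Y_p(t))\}\bigr\}\le D.$$

*Then*

$$V(r,Y',S)\gtrsim\kappa_t\,\frac{\mu^2}{D}\,V(r,Y,T).$$

*Proof.* We twice use the following elimination. Given $\varphi_0,\varphi_1,\ldots\in Z(Y)$, renumber them so that $|\varphi_0(y)|$ is largest. Subtract multiples of $\varphi_0$ from the others so that they vanish at $y$. They then lie in $2Z(Y')$, and the determinant is unchanged up to sign. Let $c\le\frac12$ be a small constant.

*Case 1: $R(r,Y')\ge c\mu$.* Take functions attaining at least half of $V(r,Y,S)$, and eliminate. The affine function $(\mu^2/D)J_r\varphi_0$ has value at most $\mu^2$ at $r$ and gradient at most $\mu$. By Lemma 6.3(1), it is the Taylor polynomial of a member of $C\,Z(Y')$. Substituting this member for $\varphi_0$ gives $V(r,Y',S)\gtrsim(\mu^2/D)V(r,Y,S)$. Now use Lemma 6.3(2).

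*Case 2: $R(r,Y')<c\mu$.* Since $D(Y')\le R(r,Y')$ and $R(r,Y)\ge D\ge\mu$, we have

$$\mu\le D(Y_p(t)),\qquad|y-r|=R(r,Y')<c\mu,\qquad R(y,Y)\ge\mu/2.$$

By Lemma 6.3(3), $V(r,Y,T)\lesssim W:=V(y,Y,T)$ and $V(y,Y',S)\lesssim V(r,Y',S)$. It therefore suffices to prove

$$V(y,Y',S)\gtrsim\kappa_t(\mu^2/D)\,W. \tag{6.3}$$

Apply Lemma 6.2 to a member of $Z(Y_p(t))$ whose value at $r$ is $\mu/2$. If $c$ is small, we obtain $g\in C\,K_p(t)$ with $g(y)\asymp\mu^2$ and $|\nabla g(y)|\lesssim\mu$. By Lemma 6.3(1), $J_yg=J_y\psi$ for some $\psi\in C\,Z(Y)$.

Take $\varphi_0,\dots,\varphi_{|T|}$ attaining at least half of $W$, and eliminate. Since $W>0$ by Lemma 6.3(4), we may write

$$J_yg=\sum_a\lambda_aJ_y\varphi_a+L,\qquad L\in\operatorname{span}\{J_yf_l:l\notin T\}.$$

Cramer's rule and the definition of $W$ give $|\lambda_a|\lesssim1$. Hence $L=J_y\chi$, where $\chi=\psi-\sum\lambda_a\varphi_a\in C\,Z(Y)$. Evaluating at $y$,

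$$g(y)=\lambda_0\varphi_0(y)+\chi(y),\qquad|\varphi_0(y)|\le D+|y-r|\le2D.$$

One of the two terms on the right has modulus at least $g(y)/2$.

If it is the first, then $|\lambda_0|\gtrsim\mu^2/D$ and

$$\bigl|\det\bigl(J_yg,J_y\varphi_1,\dots,J_y\varphi_{|T|},(J_yf_l)_{l\notin T}\bigr)\bigr|\ge|\lambda_0|W/2.$$

The left side is at most a constant times the test $V(y,Y',S)$ with $f_p$ replaced by $g$. So (6.3) follows from (6.1).

If it is the second, then

$$\frac{\mu^2}D\Bigl(\varphi_0-\frac{\varphi_0(y)}{\chi(y)}\,\chi\Bigr)\in C\,Z(Y').$$

Substituting this function for $\varphi_0$ multiplies the determinant by $\mu^2/D$, because $J_y\chi=L$. So $V(y,Y',T)\gtrsim(\mu^2/D)W$, and Lemma 6.3(2) gives (6.3). Q.E.D.

**7. Upper Bounds for the Order.** We continue with the system of Lemma 6.1, and constants may now also depend on $\varepsilon$. Call $1-\ln D(Y_j(t))$ the *level* of equation $j$ at time $t$. Levels start at $1$ and never decrease. Let $\beta_0(t)\le\dots\le\beta_{N-1}(t)$ be the levels in increasing order. By (6.2) and Lemma 6.2,

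$$\ln(1/|z_t-r|)\le2\beta_0(t)+C(t+1). \tag{7.1}$$

Let the evaluation at time $t$ raise the level of its equation from $a_t$ to $a_t+\delta_t$. Put

$$\gamma_k(t)=\min\bigl\{\delta_t,\ \max\{0,\beta_k(t)-a_t\}\bigr\},$$

so that $\gamma_0=0$.

LEMMA 7.1. *Let $t_{N-1}<\dots<t_1<t_0$ be consecutive times at which the same equation is evaluated. Then*

$$\delta_{t_0}\le\sum_{k=1}^{N-1}\bigl(a_{t_k}+2\gamma_k(t_k)\bigr)+(N+1)\,a_{t_{N-1}}+C(t_0+1). \tag{7.2}$$

*Proof.* Choose distinct indices $p_0,p_1,\dots,p_{N-1}$ successively, so that equation $p_k$ has level at most $\beta_k(t_k)$ at time $t_k$. Apply Lemma 6.4 at time $t_k$ with $S=\{p_0,\dots,p_{k-1}\}$ and $p=p_k$. Its factor satisfies $-\ln(\mu^2/D)\le a_{t_k}+2\gamma_k(t_k)$.

The quantity $V$ on the right for $k$ is the one on the left for $k+1$. Multiply the $N$ inequalities, use Lemma 6.3(4) at both ends, and take logarithms. Q.E.D.

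For $h\ge1$, call $t$ a *crossing* of $h$ if $a_t\le h<a_t+\delta_t$. Each equation crosses $h$ at most once. Just before the $j$th crossing, exactly $N-j+1$ levels are at most $h$. Consequently

$$a_t\le h<a_t+\gamma_k(t)\quad\Longleftrightarrow\quad t\text{ is the }j\text{th crossing of }h\text{ for some }j>N-k. \tag{7.3}$$

THEOREM 7.2. $\rho_{\rm cyc}\le\rho_N^*+7(N+1)2^{1-N}$.

*Proof.* Let $\rho$ exceed the stated bound, so that $F(\rho)>(N+1)2^{1-N}$. Put $\tau=\rho^{1/N}$ and $\mathcal E=\sum_{t\le T}\tau^{-t}\delta_t$. For a cyclic method $a_t=1+\delta_{t-N}+\delta_{t-2N}+\cdots$, and so

$$\sum_{t\le T}\tau^{-t}a_t\le\frac{\mathcal E}{\rho-1}+O(1).$$

Give a crossing at time $t\le T$ the weight $\tau^{-t}$. The weights of successive crossings of $h$ fall by a factor of at least $\tau$. So those with $j>N-k$ carry at most the fraction

$$\frac{1+\tau+\dots+\tau^{k-1}}{1+\tau+\dots+\tau^{N-1}}=\frac{\tau^k-1}{\rho-1}$$

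of the total weight. Integrating over $h$ and using (7.3),

$$\sum_{t\le T}\tau^{-t}\gamma_k(t)\le\frac{\tau^k-1}{\rho-1}\,\mathcal E.$$

Multiply (7.2), with $t_k=t-kN$, by $\tau^{-t}$ and sum. We obtain $\mathcal E\le Q\mathcal E+O(1)$, uniformly in $T$, where

$$(\rho-1)Q=\sum_{k=1}^{\infty}\rho^{-k}(2\tau^k-1)+(N+1)\rho^{1-N}.$$

Summing the series gives

$$\rho-1-\sum_{k=1}^\infty\rho^{-k}(2\tau^k-1)=\frac{\rho^2F(\rho)}{(\rho-1)(\rho-\tau)}>(N+1)\rho^{1-N}.$$

Thus $Q<1$ and $\mathcal E$ is bounded. Hence $a_t=O(\tau^t)$, and (7.1) shows that the order is at most $\rho$. Q.E.D.

THEOREM 7.3. *For $N\ge5$,*

$$\ln\rho_{\rm free}\le\frac{\ln2+(N+1)2^{-N}}{1-4/N}.$$

*Proof.* We may assume that the order exceeds $1$. By (7.1), $\beta_0(t)$ then grows at least geometrically, so $\sum_t(t+1)/a_t<\infty$.

Fix an equation. Let $t(0)<t(1)<\cdots$ be its evaluation times, and put $d_n=a_{t(n)}$. Define $U_n=2^n(d_0+\dots+d_{N-1})$ for $n\le N-1$. For $n\ge N-1$ define

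$$U_{n+1}=2U_n+2\sum_{k=1}^{N-1}\gamma_k(t(n-k))+(N+1)d_{n-N+1}+C(t(n)+1).$$

By (7.2) and induction, $U_n\ge d_0+\dots+d_n$. Hence $U_n\ge2^jU_{n-j}\ge2^jd_{n-j}$, and

$$\ln\frac{U_{n+1}}{U_n}\le\ln2+(N+1)2^{-N}+\sum_{k=1}^{N-1}2^{1-k}\frac{\gamma_k(t(n-k))}{d_{n-k+1}}+\frac{C(t(n)+1)}{d_n}.$$

Put $\mathcal L=\sum_j\ln\beta_j(T)$. Summing over all equations and all times before $T$ gives

$$\mathcal L\le T\bigl(\ln2+(N+1)2^{-N}\bigr)+\sum_{k=1}^{N-1}2^{1-k}\sum_{t<T}\int_{a_t}^{a_t+\gamma_k(t)}\frac{dh}h+O(1).$$

Now $\mathcal L$ is the integral, against $dh/h$, of the number of crossings of $h$ before time $T$. At most the fraction $k/N$ of these crossings have $j>N-k$. By (7.3), the double sum is therefore at most $\sum_kk2^{1-k}\mathcal L/N\le4\mathcal L/N$. Since $N\ln\beta_0(T)\le\mathcal L$, the result follows from (7.1). Q.E.D.

THEOREM 7.4. $\rho_{\rm cyc}\le1+\sqrt2$ *and* $\rho_{\rm com}\le\nu_N$.

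*Proof.* We count by sweeps. Write $y_n$ for the point at which equation $1$ is evaluated in sweep $n$, and $\sigma_n$, $\kappa_n$ for the values of $\sigma_1(t)$, $\kappa_t$ at that moment. Put $b_n=-\ln\sigma_n$. By (6.2), it suffices to bound the growth of $b_n$.

Let $P$ be an affine function with $|\nabla P|=1$ which vanishes at $y_{n-l+1},\dots,y_n$. Let $R=R(r,\{y_0,\dots,y_{n-l}\})$. By (6.2), $R\gtrsim\kappa_n\sigma_{n-l}$. Scale $P$ down, if necessary, until $|P(r)|\le R$, and multiply $RP^2$ by a smooth cutoff on the ball of radius $R$ about $r$. The result has bounded norm and vanishes with its gradient at $y_0,\dots,y_n$. In terms of the original $P$, this gives $\sigma_{n+1}\gtrsim R\min(R,|P(r)|)^2$. Therefore

$$|P(r)|\gtrsim\kappa_n\sigma_n\quad\Longrightarrow\quad b_{n+1}\le2b_n+b_{n-l}+C(n+1). \tag{7.4}$$

For a cyclic method take $l=1$ and $|P(r)|=|y_n-r|$. The hypothesis of (7.4) holds by (6.2), and the recurrence has growth rate $1+\sqrt2$.

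For a common point method, apply Lemma 6.1 with one sweep as the unit of time, and take $l=N$. Choose $P$ by a fixed rule from the $N$ points. Also choose, by a fixed rule, a system $\tilde f_j=x_j+\tilde g_j$ with $\|\tilde g_j\|\le\varepsilon$ which agrees with all results before sweep $n$. Let $x$ be its root, and select the additional test $|\det(P,J_xf_1,\dots,J_xf_N)|$.

All the sets $K_j(n)$ now coincide, and they contain the components of $f-\tilde f$. Hence $|x-r|\lesssim\sigma_n$. The common zero $x'$ of the $J_xf_j$ is a Newton iterate, so $|x'-r|\lesssim\sigma_n^2$.

For $g\in K_1(n)$, write

$$P=P(x')+\sum_jP_j\,J_xf_j,\qquad J_xg=G_0+\sum_jG_j\,J_xf_j.$$

Here $G_0=g(r)+O(\sigma_n^2)$, the $G_j$ are bounded, and $|P_p|\gtrsim1$ for some $p$. For this $p$, inequality (6.1) reads

$$\kappa_n\,|P(x')G_p-P_pG_0|\lesssim|P(x')|.$$

Taking the supremum over $g$ gives $\kappa_n\sigma_n\lesssim|P(r)|+\sigma_n^2$. If the order exceeds $1$, then (6.2) gives $\sigma_n=o(\kappa_n)$. So (7.4) applies for all large $n$, and its growth rate is $\nu_N$. Q.E.D.

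Theorems 7.2–7.4 and Corollary 5.2 together prove Theorem 3.1.

**8. Numerical Values.** Table 1 compares the two patterns of evaluation. The second column is $\nu_N$, rounded up. The third is a value of $\rho$ which satisfies (5.1)–(5.3) with the given $m$. The entries come from the theorems, not from experiments.

TABLE 1. *Order per sweep*

| $N$ | Upper bound with a common point | Attained by the method of Section 4 | $m$ |
|---|---|---|---|
| 2 | 2.206 | 2.41 | 1 |
| 3 | 2.107 | 2.32 | 2 |
| 5 | 2.030 | 2.28 | 3 |
| 10 | 2.001 | 2.14 | 5 |

REMARK. The method of Section 4 uses much more arithmetic than Brown's, and its starting procedure may require $x^0$ to be very close to $r$. We make no claim of practical superiority. The upper bounds are proved for Lipschitz continuous second derivatives and do not cover smaller classes such as analytic systems. We also leave open whether $8\ln2$ in Theorem 3.1(4) can be replaced by $\ln4$.

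## REFERENCES

1. R. P. Brent, "Some efficient algorithms for solving systems of nonlinear equations," SIAM J. Numer. Anal., Vol. 10 (1973), pp. 327–344.
2. R. P. Brent, S. Winograd and P. Wolfe, "Optimal iterative processes for root-finding," Numer. Math., Vol. 20 (1973), pp. 327–341.
3. K. M. Brown, "A quadratically convergent Newton-like method based upon Gaussian elimination," SIAM J. Numer. Anal., Vol. 6 (1969), pp. 560–569.
4. R. A. Castro Marín, "Proof of the Cordero–Torregrosa conjecture for methods with arbitrary rules and its refinement under paired function and Jacobian evaluations," arXiv:2611.08801 (2026).
5. M. J. Colbrook, "Adversarial Wronskians: a proof of the Kung–Traub conjecture," arXiv:2610.40660 (2026).
6. C. Fefferman, "A sharp form of Whitney's extension theorem," Ann. of Math., Vol. 161 (2005), pp. 509–577.
7. A. Galántai and E. Spedicato, "ABS methods for nonlinear systems of algebraic equations," Report DMSIA No. 5, University of Bergamo, 2007.
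8. J. P. Milaszewicz, "On Brown's and Newton's methods with convexity hypotheses," J. Comput. Appl. Math., Vol. 150 (2003), pp. 1–24.
9. J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York, 1970.
10. M. J. D. Powell, "A new algorithm for unconstrained optimization," in *Nonlinear Programming*, Academic Press, New York, 1970, pp. 31–65.
11. R. B. Schnabel and P. D. Frank, "Tensor methods for nonlinear equations," SIAM J. Numer. Anal., Vol. 21 (1984), pp. 815–843.
12. E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, Princeton, 1970.
13. H. Woźniakowski, "Maximal stationary iterative methods for the solution of operator equations," SIAM J. Numer. Anal., Vol. 11 (1974), pp. 934–949.
14. Z. Zhou, Z. Liu, C. Liu and L. Luo, "Incremental Gauss–Newton methods with superlinear convergence rates," arXiv:2407.03195 (2024).
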